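# Sharp Worst-Case Capture Rates for Random-Projection Conditional Independence Tests under Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-projection tests of conditional independence (CI) have power only if some projection retains the dependence. Jin, Chen, Li and Teng bound the limiting Type II error of their test RP-CIT by $(1-\pi)^k$, where $k$ is the number of projections and the capture probability $\pi$ is shown only to be positive. This paper determines its worst-case order. If $X,Y\in\mathbb R^d$ have bounded average coordinate variance and their conditional dependence has fixed strength at a bounded frequency, a uniform projection pair retains dependence with probability at least $\exp(-C\sqrt d)$. No moment beyond the second is needed. We construct alternatives with identity covariance that attain the exponent $\sqrt d$, even with tails $\exp(-t^\gamma)$ for any $\gamma<1$. Under a Lipschitz condition in the conditioning variable, and for sample sizes $n$ above a fixed power of $d$, order $\sqrt d+d/\log n$ for $\log k$ is necessary and sufficient among tests that merge valid p-values from data-independent projections by a rule valid under arbitrary dependence. Finally, one pair of random projections to dimension $O(\sqrt d\log^2d)$ retains the dependence with probability $0.99$, whereas dimension $c\sqrt d$ can erase it exactly.

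## 1 Introduction

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be high-dimensional, let $Z$ be a scalar, and consider testing

$$H_0:X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1:X\not\perp\!\!\!\perp Y\mid Z.$$

RP-CIT [14] draws $k$ pairs of uniform directions $(r_x,r_y)$, applies the scalar test CIT [5] to each triplet $(\langle r_x,X\rangle,\langle r_y,Y\rangle,Z)$, and combines the p-values by Bonferroni's rule. Its power theorem [14, Theorem 2.5] bounds the limiting Type II error by $(1-\pi)^k$. There, $\pi$ is the measure of a neighborhood of one informative pair, found by continuity. Even a neighborhood of small constant angular radius has measure $e^{-\Theta(d)}$ in dimension $d$.

Classical Cramér–Wold theory gives two qualitative facts. Under Carleman's moment condition, almost every direction is informative. Without it, the informative directions can lie in an arbitrarily narrow cone [2, 8]. The condition already fails for lognormal variables. These facts do not say how many projections are needed to find dependence of a given strength in standardized data.

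This paper answers that question up to constants in the exponent. The lower bound on the capture probability averages the Fourier transform of the dependence over Gaussian frequencies and continues this average analytically in their variance. The matching example places a signal with a spectral gap in one coordinate. It then masks the signal with band-limited noise carried by many subspaces of dimension $\sqrt d$.

The contributions are the following.

- We prove a dimension-free capture bound $\exp(-24\sqrt\Gamma)$ for every finite-variance alternative, where $\Gamma$ is an explicit noise-to-signal ratio. For standardized alternatives of fixed strength, $\Gamma=O(d)$.
- We show that the exponent $\sqrt d$ is attained. Under the smoothness and sample-size conditions of Theorem 2.6, this gives matching upper and lower bounds of order $\sqrt d+d/\log n$ on $\log k$.
- We give two extensions for the same alternatives. Under a concave tail weight, the worst-case capture probability is either $1$ or $\exp\{-\Theta(\sqrt d)\}$. The critical dimension of a single random projection is $\sqrt d$, up to a factor $\log^2d$.

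Appendix A discusses earlier work, and Appendix C contains the proofs.

## 2 Capture probability and projection budget

Section 2.1 defines the capture probability. Section 2.2 bounds it from below, Section 2.3 gives the matching example, and Section 2.4 derives the number of projections.

### 2.1 Notation

For a pair of unit vectors $\omega=(r_x,r_y)$, write $X'=\langle r_x,X\rangle$ and $Y'=\langle r_y,Y\rangle$. We measure the retained dependence by

$$K(\omega)=\mathbb E\sup_{s,t}\big|F_{X',Y'|Z}(s,t\mid Z)-F_{X'|Z}(s\mid Z)F_{Y'|Z}(t\mid Z)\big|.$$

It vanishes exactly when $X'\perp\!\!\!\perp Y'\mid Z$. It is unchanged by positive rescaling of either direction, so we also use it for pairs of nonzero vectors. For a pair $\Omega$ of independent uniform directions, set

$$\pi_\varepsilon=\mathbb P\{K(\Omega)>\varepsilon\},\qquad\varepsilon\ge0.$$

Thus $\pi_0$ is the supremum of the constants that can serve as $\pi$ in [14, Theorem 2.5]. From here on, $\pi$ without a subscript is the usual number.

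The dependence before projection is measured by

$$\Delta(a,b)=\mathbb E\Big|\mathbb E\big(e^{i\langle a,X\rangle+i\langle b,Y\rangle}\mid Z\big)-\mathbb E\big(e^{i\langle a,X\rangle}\mid Z\big)\,\mathbb E\big(e^{i\langle b,Y\rangle}\mid Z\big)\Big|.$$

Every alternative has $\Delta(a,b)>0$ for some $(a,b)$. Let $M_x^2=\mathbb E\|X-\mathbb E(X\mid Z)\|^2$, and define $M_y^2$ likewise. For a law $P$, let $P_0$ be the null law with the same distributions of $(X,Z)$ and $(Y,Z)$. Write $\Pi_F$ for orthogonal projection onto a subspace $F$.

**Assumption 2.1** (Standardized alternative of strength $\delta$)**.** The vectors $X,Y\in\mathbb R^d$ have finite second moments, $M_x^2,M_y^2\le d$, and $\Delta(a,b)\ge\delta$ for some $a,b$ with $\|a\|,\|b\|\le1/\delta$.

### 2.2 A dimension-free capture bound

**Theorem 2.2** (Capture bound)**.** *Let $X$ and $Y$ have finite second moments, in any dimensions. Suppose $\delta=\Delta(a,b)>0$, and put*

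$$\Gamma=\frac{M_x^2\|a\|^2+M_y^2\|b\|^2}{\delta}.$$

*Then $\Gamma\ge2$, and for every $\Lambda\ge1$,*

$$\pi_\varepsilon\ge\exp\{-12(\Lambda+\Gamma/\Lambda)\},\qquad\text{where }\ \varepsilon=\frac{\delta e^{-4\Lambda}}{3000\,\Gamma}.$$

*In particular, $\pi_0\ge\exp(-24\sqrt\Gamma)$.*

The proof is in Appendix C.1. The parameter $\Lambda$ trades the size of the retained signal against the chance of retaining it. Under Assumption 2.1, $\Gamma\le2d/\delta^3$.

### 2.3 A matching alternative

A *tail weight* is a continuous, concave, nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. Put $I(w)=\int_1^\infty w(t)t^{-2}\,dt$. For example, $I(t^\gamma)<\infty$ for $0<\gamma<1$.

**Theorem 2.3** (Dependence hidden from projections)**.** *Let $w$ be a tail weight with $I(w)<\infty$. There are positive constants $c,C,\delta_w,d_0$, depending only on $w$, such that for every $d\ge d_0$ some law $P$ has the following properties.*

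*(a) Assumption 2.1 holds with $\delta=\delta_w$. The variable $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. Each of $X,Y$ has a density, mean zero and identity covariance, and*

$$\sup_{\|u\|=1}\mathbb Ee^{w(|\langle u,X\rangle|)}\le C,\qquad\sup_{\|u\|=1}\mathbb Ee^{w(|\langle u,Y\rangle|)}\le C.\tag{1}$$

*(b) If $F$ is a uniform subspace of dimension $m\le c\sqrt d$, then with probability at least $1-e^{-c\sqrt d}$ over $F$, the vector $\Pi_FX$ is independent of $(Y,Z)$. In particular, $\pi_0\le e^{-c\sqrt d}$.*

*(c) For every subspace $F$, the law of $(\Pi_FX,Y,Z)$ under $P$ has a density with respect to its law under $P_0$ that differs from $1$ by at most $C\exp\{-1/(2\|\Pi_Fe_1\|^2)\}$.*

The construction is in Appendix C.2. It satisfies the distributional conditions in Assumptions 2.1 and 2.3 of [14]. Under their kernel and bandwidth conditions, CIT is asymptotically valid on every uninformative pair [14, Lemma E.3]. Hence, for fixed $d$ and $k$,

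$$\limsup_{n\to\infty}\mathbb P_P(\text{RP-CIT at level }\alpha\text{ rejects})\le\alpha+ke^{-c\sqrt d}.$$

More observations cannot compensate for too few projections.

**Corollary 2.4** (Worst-case capture probability)**.** *Fix a tail weight with $I(w)<\infty$ and $0<\delta\le\delta_w$. For large $d$ and all $0\le\varepsilon\le d^{-2}$,*

$$\sup_P\ \log\frac1{\pi_\varepsilon}\ \asymp\ \sqrt d+\frac d{\log(1/\varepsilon)},$$

*where the supremum is over laws satisfying Assumption 2.1, and the last term is zero at $\varepsilon=0$. The same holds if the laws must also have identity covariances and satisfy (1). The implied constants depend only on $w$ and $\delta$.*

### 2.4 Number of projections

Uniform testing guarantees require regularity in $Z$.

**Assumption 2.5** (Smoothness in $Z$)**.** We have $X,Y\in\mathbb R^d$ and $Z\sim\mathrm{Unif}[0,1]$. For every $\omega$ and $z$, the functions $F_{X'|Z}(\cdot\mid z)$ and $F_{Y'|Z}(\cdot\mid z)$ are continuous. For every $\omega,s,t$, the map $z\mapsto F_{X',Y'|Z}(s,t\mid z)$ is Lipschitz with constant $d$.

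A *$(k,m)$-projection test* at level $\alpha$ has three steps.

1. Draw $k$ pairs of subspaces of dimension at most $m$, from any joint law, independently of the data.
2. For each pair, compute a p-value from the projected $X$ and $Y$ samples and the $Z$ sample, possibly with auxiliary randomness. Given the subspaces, it must be super-uniform under every null satisfying Assumption 2.5.
3. Apply a rule that rejects with probability at most $\alpha$ for every vector of super-uniform p-values.

The last step includes the Bonferroni and Markov top-$r$ rules of [14].

**Theorem 2.6** (Projection budget)**.** *Fix $\alpha\in(0,1)$, let $d\to\infty$, and put $T_{n,d}=\sqrt d+d/\log n$.*

*(a) Fix $\delta>0$. There is $C_\delta$ such that, if $n\ge d^{300}$ and $C_\delta T_{n,d}\le\log k\le n^{1/3}$, the following tests have power tending to one, uniformly under Assumptions 2.1 and 2.5:*

- *RP-CIT with a Gaussian kernel, bandwidth $n^{-1/5}$, and $B\ge k/\alpha$ reference statistics;*
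- *its block-calibrated version in Appendix C.3, which is a $(k,1)$-projection test and so has finite-sample level $\alpha$.*

*(b) Fix a tail weight with $I(w)<\infty$. There is $c_w>0$ such that, if $n\ge d$ and $\max(m,\log k)\le c_wT_{n,d}$, every $(k,m)$-projection test has power at most $\alpha+o(1)$ against some rotation of the law in Theorem 2.3.*

Within this class, changing the base test, the direction law or the merging rule cannot improve the order of $\log k$. At polynomial sample sizes covered by the theorem, the required number of projections is $\exp\{\Theta(d/\log d)\}$.

## 3 Extensions

Section 3.1 identifies the tail conditions that remove the obstruction. Section 3.2 replaces many scalar projections by one of higher dimension.

### 3.1 A dichotomy for tail conditions

The next statement is a version for CI of the classical uniqueness theorem [8]. We include it to locate the boundary of Theorem 2.3.

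**Proposition 3.1.** *Let $w$ be a tail weight with $I(w)=\infty$. Every alternative satisfying (1) for some finite $C$ has $\pi_0=1$.*

Fix a tail weight, a sufficiently large constant in (1), and a sufficiently small $\delta$ in Assumption 2.1. By Corollary 2.4 and Proposition 3.1,

$$\inf_P\pi_0=\begin{cases}1,&I(w)=\infty,\\ \exp\{-\Theta(\sqrt d)\},&I(w)<\infty.\end{cases}$$

No tail weight produces an intermediate rate. Tails of order $e^{-t^{0.99}}$ give the same exponent as finite variance alone.

### 3.2 The critical projection dimension

**Theorem 3.2** (One projection of higher dimension)**.** *In the setting of Theorem 2.2, put $A=12(\Lambda+\Gamma/\Lambda)$ and $m_0=\lceil CA\log^2A\rceil$, where $C$ is a suitable absolute constant. Let $R_x\in\mathbb R^{d_x\times m}$ and $R_y\in\mathbb R^{d_y\times m}$ be independent standard Gaussian matrices. With probability at least $1-2^{-\lfloor m/m_0\rfloor}$ over these matrices, some $t\in\mathbb R^m$ satisfies $K(R_xt,R_yt)>\varepsilon$, and hence*

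$$R_x^\top X\not\perp\!\!\!\perp R_y^\top Y\mid Z.$$

Under Assumption 2.1, take $\Lambda=\sqrt\Gamma$. Dimension $O_\delta(\sqrt d\log^2d)$ then retains dependence with probability $0.99$. By Theorem 2.3(b), dimension $c\sqrt d$ can fail with probability tending to one. The proof in Appendix C.5 shows that a random subspace of dimension $O(A\log^2A)$ is likely to meet any given set of Gaussian measure $e^{-A}$.

## 4 Conclusion

For standardized alternatives of fixed strength, the capture probability in the RP-CIT power bound can always be taken to be at least $\exp(-C\sqrt d)$, and the exponent cannot be improved. Whitening and stretched-exponential tails do not remove the obstruction, while exponential tails do. Under the conditions of Theorem 2.6, uniform directions with Bonferroni aggregation attain the optimal order of $\log k$.

## A Related work

**Cramér–Wold theorems.** The closest qualitative results are those of Bélisle, Massé and Ransford [2] and Cuesta-Albertos, Fraiman and Ransford [8]. They connect determination by projections to quasi-analyticity, and construct counterexamples whose Fourier transforms differ only on a small region. Our example builds on that idea. The new requirement is to keep the signal strength, covariance and directional tails fixed as $d$ grows, and to attain the smallest possible order of capture probability.

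Recent work treats weak convergence from a positive-measure set of directions under moment determinacy [7], and transport bounds from all projections [3]. The preprint [20] studies stability for restricted sets of directions. Its lower bound also masks an oscillation along one line with perpendicular noise. The effect of dimension on averaged sliced mutual information is studied in [12]. We know of no earlier determination of the worst-case measure of informative directions under finite variance.

**Techniques.** The one-dimensional band-limited function comes from Ingham's construction [13]. Gaussian smoothing of a periodic hidden signal, which produces the term $d/\log n$, is familiar from continuous LWE [4]. Complex-analytic interpolation is used for population recovery in [10, 19], and a rate of roughly $\exp(\sqrt d)$ arises for a different recovery problem in [6].

**Random subspaces.** Klartag and Regev [15] show that a half-dimensional random subspace samples a spherical set of measure $\exp(-cd^{1/3})$ accurately. We need only an intersection, but with a smaller set and a much smaller subspace. We obtain it from hypercontractivity [18] and the spread lemma [1, 11].

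## B Limitations

The constants in the exponents do not match, and a factor $\log^2d$ remains in the critical dimension. The condition $n\ge d^{300}$ is not optimized. For growing $k$, level control is proved for block calibration only.

Theorem 2.6(b) does not cover directions learned from data, pooling of raw data across projections, or merging rules that need assumptions on the dependence between p-values. All bounds are worst-case, so they do not conflict with the good performance reported in [14] on latent-factor models.

## C Proofs

### C.1 Proof of Theorem 2.2

Subtracting $\mathbb E(X\mid Z)$ and $\mathbb E(Y\mid Z)$ changes neither $\Delta$ nor $K$. Since $\delta>0$, both $M_x$ and $M_y$ are positive. After centering and rescaling, we may assume $\mathbb E\|X\|^2=\mathbb E\|Y\|^2=1$. The rescaled frequency $\xi=(a,b)$ satisfies $\|\xi\|^2=\delta\Gamma$.

For $\zeta=(\zeta_x,\zeta_y)$, put $Q_x(\zeta)=\mathbb E\langle\zeta_x,X\rangle^2$, $Q_y(\zeta)=\mathbb E\langle\zeta_y,Y\rangle^2$ and $Q=Q_x+Q_y$. Then $Q(\zeta)\le\|\zeta\|^2$.

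**Lemma C.1.** *If $\zeta_x,\zeta_y\ne0$, then $\Delta(\zeta)\le\sqrt{Q_x(\zeta)Q_y(\zeta)}$ and $\Delta(\zeta)\le8\sqrt{K(\zeta)Q(\zeta)}$.*

*Proof.* Let $U=\langle\zeta_x,X\rangle$ and $V=\langle\zeta_y,Y\rangle$. The first bound follows from Cauchy–Schwarz and $\operatorname{Var}(e^{iU}\mid Z)\le\mathbb E(U^2\mid Z)$.

For the second, let $U_T,V_T$ be $U,V$ clipped to $[-T,T]$. Clipping changes the expected absolute conditional covariance by at most
$$4\mathbb P(|U|>T)+4\mathbb P(|V|>T)\le4Q/T^2.$$
Since $e^{iU_T}=e^{-iT}+\int_{-T}^Tie^{is}\mathbf 1\{U>s\}\,ds$, the clipped quantity is at most $4T^2K$. Optimize over $T$. □

The first bound gives $\delta\le\|\xi\|^2/2$, so $\Gamma\ge2$.

**Analytic continuation.** Let $\nu_z=P_{X,Y|z}-P_{X|z}\otimes P_{Y|z}$. Choose a measurable $h$ with $|h(z)|=1$ and $h(z)\widehat\nu_z(\xi)=|\widehat\nu_z(\xi)|$. The complex measure $\nu=\mathbb E\{h(Z)\nu_Z\}$ on $\mathbb R^{d_x+d_y}$ satisfies

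$$\widehat\nu(\xi)=\delta,\qquad|\widehat\nu|\le\Delta,\qquad\int\|x\|^2\,d|\nu|(x)\le4.$$

For $\operatorname{Re}v\ge0$, define

$$H(v)=\int e^{i\langle\xi,x\rangle-v\|x\|^2/2}\,d\nu(x),\qquad f(v)=\frac{H(v)}{\sqrt2\,(\delta+2v)}.$$

Both functions are continuous on this half-plane and holomorphic in its interior. We have $|H(v)-\delta|\le2|v|$ and $\sqrt2\,|\delta+2v|\ge\delta+2|v|$. Therefore $|f|\le1$, and $|f(v_0)|\ge2^{-3/2}$ at $v_0=\delta/6$.

The map $\tau\mapsto\Lambda v_0\sin\tau$ sends the strip $0\le\operatorname{Re}\tau\le\pi/2$ into the half-plane. It sends the right boundary onto $[\Lambda v_0,\infty)$, and it sends $\tau_0=\arcsin(1/\Lambda)\ge1/\Lambda$ to $v_0$. Hadamard's three-lines theorem gives

$$\sup_{v\ge\Lambda v_0}|f(v)|\ge\big(2^{-3/2}\big)^{\pi/(2\tau_0)}\ge2^{-3\pi\Lambda/4}>e^{-2\Lambda}.$$

Hence there is a real $v$ with

$$v\ge\Lambda\delta/6,\qquad|H(v)|\ge2ve^{-2\Lambda}.\tag{2}$$

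**Change of measure.** Let $G$ be standard Gaussian in $\mathbb R^{d_x+d_y}$, and put $\Xi=\xi+\sqrt vG$. Then $H(v)=\mathbb E\widehat\nu(\Xi)$, so $\mathbb E\Delta(\Xi)\ge2ve^{-2\Lambda}$. Also $\mathbb EQ(\Xi)\le\delta\Gamma+2v\le7\Gamma v$. Lemma C.1 and $\delta\le6v$ give

$$\mathbb E\big[\Delta(\Xi)\mathbf 1\{K(\Xi)\le\varepsilon\}\big]\le8\sqrt{7\varepsilon\Gamma v}\le8\sqrt{7/500}\;ve^{-2\Lambda}\le ve^{-2\Lambda}.$$

Let $L=\exp\{\langle\xi,G\rangle/\sqrt v-\|\xi\|^2/(2v)\}$. Changing the Gaussian mean yields

$$ve^{-2\Lambda}\le\mathbb E\big[\Delta(\sqrt vG)\,L\,\mathbf 1\{K(G)>\varepsilon\}\big].$$

By (2), $\mathbb EL^2=e^{\|\xi\|^2/v}\le e^{6\Gamma/\Lambda}$. The variables $Q_x(G)$ and $Q_y(G)$ are independent nonnegative Gaussian quadratic forms of mean one. Each has second moment at most $3$, so $\mathbb E\Delta(\sqrt vG)^4\le9v^4$. The two blocks of $G$ have independent uniform directions. Hölder's inequality with exponents $(4,2,4)$ now gives

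$$ve^{-2\Lambda}\le\sqrt3\,v\,e^{3\Gamma/\Lambda}\,\pi_\varepsilon^{1/4}.$$

Thus $\pi_\varepsilon\ge\frac19e^{-8\Lambda-12\Gamma/\Lambda}\ge e^{-12(\Lambda+\Gamma/\Lambda)}$. The last claim follows with $\Lambda=\sqrt\Gamma$. □

### C.2 Proofs of Theorem 2.3 and Corollary 2.4

Constants in the construction depend only on $w$. A tail weight is subadditive, and $I(w)<\infty$ implies $w(t)=o(t)$. Put $W(t)=w(t)+4\log(1+t)$ and $\varphi(t)=(1+t)^2e^{w(t)}$.

We use the following form of the Paley–Wiener–Schwartz theorem. If $f$ is integrable on $\mathbb R^q$ and has an entire extension with $|f(z)|\le Ce^{b\|\operatorname{Im}z\|}$, then $\widehat f(\zeta)=0$ for $\|\zeta\|\ge b$.

We also use that, for a unit vector $u$ and a uniform $m$-dimensional subspace $F\subset\mathbb R^D$,

$$\mathbb P(\|\Pi_Fu\|^2>t)\le2^{m/2}e^{-Dt/4}.\tag{3}$$

Indeed, the $j$th moment of $D\|\Pi_Fu\|^2$ is $D^j\prod_{i=0}^{j-1}\frac{m+2i}{D+2i}$. This is at most the $j$th moment of $\chi_m^2$, and $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$.

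#### C.2.1 Band-limited densities

**Lemma C.2.** *There is an even probability density $p$ on $\mathbb R$, with an entire extension, such that for real $x,y$,*

$$ce^{-W(|x|)}\le p(x)\le Ce^{-W(|x|)},\qquad|p(x+iy)|\le Ce^{|y|}p(x).\tag{4}$$

*Its characteristic function vanishes outside $(-1,1)$, and its variance satisfies $2\le\sigma^2<\infty$.*

*Proof.* Let $n_j=\lceil2W(2^{j+2})\rceil$. Since $I(W)<\infty$, we can choose $j_0\ge0$ with $\sum_{j\ge j_0}2n_j2^{-j}\le1$. With $\operatorname{sinc}z=\sin z/z$, set

$$g(z)=\prod_{j\ge j_0}\operatorname{sinc}(2^{-j}z)^{2n_j}.$$

This function is entire, even and nonnegative on $\mathbb R$, and $g(0)=1$. Recall that $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$. For $2^{j+1}\le|x|\le2^{j+2}$ with $j\ge j_0$, this gives $|g(x+iy)|\le e^{|y|}4^{-n_j}$. Consequently $|g(x+iy)|\le Ce^{|y|-2W(|x|)}$ everywhere.

Let $p(z)$ be $\int g(z-s)e^{-W(|s|)}\,ds$, normalized to a density. The inequality $|W(|s|)-W(|x|)|\le W(|x-s|)$ gives (4). The support claim follows from Paley–Wiener–Schwartz. The variance is finite by (4), and $0=\widehat p(1)\ge1-\sigma^2/2$. □

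**Lemma C.3.** *There are constants $C_1,C$ such that, for every integer $q\ge1$, some rotation-invariant random vector $\eta\in\mathbb R^q$ satisfies*

$$\mathbb Ee^{i\langle\zeta,\eta\rangle}=0\ \text{ for }\|\zeta\|\ge2,\qquad\mathbb E\big[\varphi(\|\eta\|)\mathbf 1\{\|\eta\|>C_1q\}\big]\le C.$$

*Proof.* Let $f(t)=p(t)\operatorname{sinc}\{t/(2q)\}^{2q}$, and give $\eta$ a density proportional to $f(\|x\|)$. Since $f$ is even and entire, $f\{(\sum_jz_j^2)^{1/2}\}$ is entire on $\mathbb C^q$. It is bounded by $Ce^{2\|\operatorname{Im}z\|}$, because $|\operatorname{Im}(\sum_jz_j^2)^{1/2}|\le\|\operatorname{Im}z\|$. This proves the first claim.

On $[0,q]$, we have $p(t)\ge ce^{-qW(1)}$ and $\operatorname{sinc}\{t/(2q)\}\ge1/2$. Thus $\int_0^\infty t^{q-1}f(t)\,dt\ge(cq)^q$. Since $f(t)\le p(t)(2q/t)^{2q}$, the density of $\|\eta\|$ is at most $t^{-1}p(t)(C_1q/t)^q$ for some $C_1\ge1$. For $t>C_1q$ this is at most $p(t)$, and $\int_0^\infty\varphi p<\infty$. □

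#### C.2.2 Spreading the noise

Put $D=d-1$, $q=\lfloor\sqrt D\rfloor$ and $N=\lceil e^{q/64}\rceil$.

**Lemma C.4.** *For large $d$, there are linear isometries $E_1,\dots,E_N:\mathbb R^q\to\mathbb R^D$ with the following property. If $J$ is uniform on $\{1,\dots,N\}$ and independent of $\eta$, then $V=E_J\eta$ satisfies*

$$\sup_{\|u\|=1}\mathbb E\varphi(|\langle u,V\rangle|)\le C_2.$$

*Proof.* Draw the $E_j$ independently and uniformly. For a fixed unit $u$, (3) gives $\mathbb P(\|E_j^\top u\|>4\sqrt{q/D})\le e^{-3q}$. The probability that this happens for at least $d$ indices is at most $(Ne^{-3q})^d\le e^{-2qd}$.

The sphere has a $D^{-1/2}$-net of size at most $(3\sqrt D)^D<e^{2qd}$. We can therefore fix the $E_j$ so that, for every unit $u$, all but at most $d$ indices satisfy

$$\|E_j^\top u\|\le5\sqrt{q/D}\le5/\sqrt q.\tag{5}$$

Split the expectation into three parts.

- The event $\|\eta\|>C_1q$ contributes at most $C$, by Lemma C.3.
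- The event that $\|\eta\|\le C_1q$ and $J$ violates (5) contributes at most $(d/N)\varphi(C_1q)$. This tends to zero because $w(t)=o(t)$.
- The remainder contributes at most $\mathbb E\varphi(5C_1\sqrt q\,|\theta_1|)$, where $\theta$ is uniform on $\mathbb S^{q-1}$. This is bounded because $\varphi(t)\le Ce^{Ct}$ and $\mathbb Ee^{\lambda\sqrt q|\theta_1|}\le2e^{\lambda^2/2}$. □

#### C.2.3 The alternative

Let $\kappa=(2C_2)^{-1/2}\le1$. Lemma C.4 gives $\kappa^2\operatorname{Cov}(V)\preceq I/2$. Let $G_\perp$ be centered Gaussian with covariance $I-\kappa^2\operatorname{Cov}(V)$, and let $(S,S')$ have density

$$p(s)p(s')\{1+\sin(2s)\sin(2s')\}.$$

Take copies $V',G'_\perp$ of $V,G_\perp$, and take $Z\sim\mathrm{Unif}[0,1]$. Let $(S,S'),V,V',G_\perp,G'_\perp,Z$ be independent. Define

$$X=(S/\sigma,\ \kappa V+G_\perp),\qquad Y=(S'/\sigma,\ \kappa V'+G'_\perp).$$

*Proof of (a).* Both $S$ and $S'$ have density $p$, so $X$ and $Y$ are centered, with densities and identity covariances. Subadditivity of $w$, independence, (4) and Lemma C.4 give (1). Moreover,

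$$\mathbb E\{\sin(2S)e^{i\lambda S}\}=\frac{\widehat p(\lambda+2)-\widehat p(\lambda-2)}{2i}.\tag{6}$$

This has modulus $1/2$ at $\lambda=2$, so $\Delta(2\sigma e_1,2\sigma e_1)=1/4$. Take $\delta_w=\min\{1/4,1/(2\sigma)\}$. □

For the other two parts, note that the density ratio of $(\Pi_FX,Y,Z)$ under $P$ and $P_0$ is

$$1+\mathbb E\{\sin(2S)\mid\Pi_FX\}\,\sin(2\sigma Y_1).\tag{7}$$

*Proof of (b).* Represent $F$ as the column span of a $d\times m$ standard Gaussian matrix $R$, with first row $R_1$ and remaining rows $R_\perp$. Assume $m\le\kappa^2q/64$. Gaussian concentration gives $\|R_1\|\le\kappa\sqrt q/4$, except with probability $e^{-\kappa^2q/128}$.

Each $E_j^\top R_\perp$ is a $q\times m$ standard Gaussian matrix. Its smallest singular value is below $\sqrt q-\sqrt m-t$ with probability at most $e^{-t^2/2}$ [9, Theorem II.13]. Thus all $N$ smallest singular values are at least $\sqrt q/2$, except with probability $Ne^{-q/32}\le2e^{-q/64}$.

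Outside these events, every $\xi=(\xi_1,\xi_\perp)\in F$ satisfies

$$\kappa\|E_j^\top\xi_\perp\|\ge2|\xi_1|\qquad\text{for all }j.\tag{8}$$

By independence,

$$\mathbb E\{\sin(2S)e^{i\langle\xi,X\rangle}\}=\mathbb E\{\sin(2S)e^{i\xi_1S/\sigma}\}\cdot\frac1N\sum_{j=1}^N\mathbb Ee^{i\langle\kappa E_j^\top\xi_\perp,\eta\rangle}\cdot\mathbb Ee^{i\langle\xi_\perp,G_\perp\rangle}.$$

If $|\xi_1|\le1$, the first factor vanishes by (6). If $|\xi_1|>1$, the second vanishes by (8) and Lemma C.3. Uniqueness of Fourier transforms on $F$ gives $\mathbb E\{\sin(2S)\mid\Pi_FX\}=0$, so (7) equals one. □

*Proof of (c).* Since $\operatorname{Cov}(G_\perp)\succeq I/2$, we can write $X$ as $X^\circ=(S/\sigma,G_0/\sqrt2)$ plus an independent vector, where $G_0$ is standard Gaussian. By the tower property, it suffices to bound $\mathbb E\{\sin(2S)\mid\Pi_FX^\circ\}$ uniformly.

Let $\tau=\|\Pi_Fe_1\|$. The cases $\tau=0$ and $\tau=1$ are immediate. Otherwise put $r=\Pi_Fe_1/\tau$, so that $r_1=\tau$. Vectors in $F\cap r^\perp$ are orthogonal to both $e_1$ and $r$. The corresponding coordinates of $X^\circ$ are therefore independent of $(S,\langle r,X^\circ\rangle)$.

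Observing $\langle r,X^\circ\rangle$ is equivalent to observing $S$ plus independent Gaussian noise of variance

$$\beta^2=\frac{\sigma^2(1-\tau^2)}{2\tau^2}\ge\tau^{-2}-1.$$

Let $\phi_\beta$ be the density of this noise. Shift the contour to $\operatorname{Im}s=\beta^2$, as (4) and Gaussian decay permit. For every real $y$,

$$\Big|\int p(s)e^{2is}\phi_\beta(s-y)\,ds\Big|\le Ce^{\beta^2-2\beta^2+\beta^2/2}\int p(s)\phi_\beta(s-y)\,ds.$$

The conditional expectation is thus at most $Ce^{-\beta^2/2}$ in absolute value. Apply (7). □

*Proof of Corollary 2.4.* Apply Theorem 2.2 with $\Lambda=\min\{\sqrt d,\frac1{16}\log(1/\varepsilon)\}$. For large $d$, its signal threshold is at least $\delta^4\varepsilon^{1/4}/(6000d)\ge\varepsilon$. This gives the upper bound on $\log(1/\pi_\varepsilon)$.

For the example, part (b) gives $\pi_\varepsilon\le e^{-c\sqrt d}$. For $\varepsilon>0$, part (c) shows that $K(\omega)\le\varepsilon$ whenever $\langle r_x,e_1\rangle^2\le1/\{2\log(C/\varepsilon)\}$. By (3), $\pi_\varepsilon\le\sqrt2\exp[-d/\{8\log(C/\varepsilon)\}]$. These two estimates give the lower bound. □

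### C.3 Proof of Theorem 2.6

#### C.3.1 The CIT index

Let $\Phi$ be the feature map of the kernel $e^{-|s-t|}$ on $\mathbb R$. Its reproducing kernel Hilbert space has norm $\|f\|^2=\frac12\int(f^2+f'^2)$. Put $\bar\Phi=\Phi-\int_0^1\Phi$, $U=F_{X'|Z}(X'\mid Z)$ and $V=F_{Y'|Z}(Y'\mid Z)$. The CIT index [5, 14] is

$$\rho(\omega)=c_0\big\|\mathbb E\{\bar\Phi(U)\otimes\bar\Phi(V)\otimes\Phi(F_Z(Z))\}\big\|^2,$$

where $c_0>0$ is an absolute constant. The estimator $\widehat\rho_n$ uses the sample mean, Nadaraya–Watson estimates of the conditional distribution functions, and the empirical distribution function of $Z$.

**Lemma C.5.** *Under Assumption 2.5, with a Gaussian kernel and bandwidth $h=n^{-1/5}$, there are absolute constants $c,C_3>0$ such that for every $\omega$,*

$$\rho(\omega)\ge cK(\omega)^7/d^3,\qquad\mathbb E|\widehat\rho_n(\omega)-\rho(\omega)|\le C_3dn^{-1/5}.$$

*Proof.* For the first bound, assume $K=K(\omega)>0$. Let $J(u,v,z)=C_z(u,v)-uv$, where $C_z$ is the conditional copula. This function is $1$-Lipschitz in $u$ and in $v$. It is $3d$-Lipschitz in $z$, since the joint distribution function and both marginals are $d$-Lipschitz.

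At some point of $[0,1]^3$, $|J|\ge K$. Hence $J$ has constant sign and $|J|\ge K/4$ on a box $I_1\times I_2\times I_3\subset[0,1]^3$ with sides $K/4$, $K/4$ and $K/(12d)$.

For $j=1,2$, let $f_j(u)=|I_j\cap[0,u]|/|I_j|$ on $[0,1]$. Extend it linearly to zero on $[1,2]$, and by zero elsewhere. Let $f_3$ be the symmetric tent on $I_3$ with integral one. Then $\|f_1\|^2,\|f_2\|^2\le C/K$ and $\|f_3\|^2\le C(d/K)^3$. Hoeffding's covariance identity and the reproducing property give

$$\frac K4\le\Big|\int_{[0,1]^3}Jf_1'f_2'f_3\Big|=\big|\mathbb E[\operatorname{Cov}\{f_1(U),f_2(V)\mid Z\}f_3(Z)]\big|\le\|f_1\|\|f_2\|\|f_3\|\sqrt{\rho/c_0}.$$

This proves the first bound.

For the second, put $a_{ij}=\exp\{-(Z_i-Z_j)^2/(2h^2)\}$ and $D_i=\sum_ja_{ij}\ge1$. Condition on all $Z_j$ and on $X_i'$. Bounding the term $j=i$, the variance and the bias separately gives

$$\mathbb E\big(|\widehat U_i-U_i|\mid Z_1,\dots,Z_n\big)\le2D_i^{-1/2}+dD_i^{-1}\sum_ja_{ij}|Z_i-Z_j|.$$

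A binomial tail bound gives $D_i\ge cnh$, except with probability $Ce^{-cnh}$. Also $\mathbb E\sum_ja_{ij}|Z_i-Z_j|\le2nh^2$. Since $|\widehat U_i-U_i|\le1$, we obtain $\mathbb E|\widehat U_i-U_i|\le Cdn^{-1/5}$, and likewise for $V_i$.

The estimator is a V-statistic with a bounded Lipschitz kernel on the unit cube. The empirical transform of $Z$ and the sampling error of the oracle statistic each add $O(n^{-1/2})$ in expectation. □

#### C.3.2 Sufficiency

Take $\Lambda=\min\{\sqrt d,(\log n)/700\}$. By Theorem 2.2 and Lemma C.5, a uniform pair satisfies

$$\rho(\Omega)\ge\rho_*:=c_\delta d^{-10}n^{-1/25}$$

with probability at least $\exp(-C'_\delta T_{n,d})$. If $\log k\ge2C_\delta'T_{n,d}$, such a pair is drawn with probability tending to one. Condition on the directions, and consider the first such pair.

Put $n'=\lfloor\sqrt n\rfloor$ and $e_n=C_3d(n')^{-1/5}$. Since $n\ge d^{300}$, we have $e_n/\rho_*=O(d^{11}n^{-3/50})\to0$.

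**RP-CIT.** Lemma C.5 gives $n\widehat\rho_n\ge n\rho_*/2\ge n^{0.9}$ with probability tending to one. By [14, Lemma E.10], if $(B+1)u\ge1$, the level-$u$ Monte Carlo critical value exceeds $L_0\{2+4\log(2/u)+4x\}$ with probability at most $e^{-x}$, where $L_0$ is absolute. Take $u=\alpha/k$ and $x=\log n$. The critical value is then $O(n^{1/3})$ with probability at least $1-1/n$, so the power tends to one.

**Block calibration.** Form $n'$ disjoint blocks of $n'$ observations. For each projection pair, let $N_\omega$ count the blocks with $\widehat\rho_{n'}>4e_n$. Use the upper-tail probability of $\mathrm{Bin}(n',1/4)$ at $N_\omega$ as the p-value, and apply Bonferroni's rule.

Under a null satisfying Assumption 2.5, $\rho=0$. By Markov's inequality, each block is counted with probability at most $1/4$. The p-value is therefore super-uniform.

For the pair selected above, each block is counted with probability at least $3/4$ once $\rho_*\ge9e_n$. With probability tending to one, $N_\omega\ge n'/2$. Hoeffding's inequality then bounds the p-value by $e^{-n'/8}\le\alpha/k$. This proves (a). □

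#### C.3.3 Necessity

Rotate $X$ in Theorem 2.3 by a uniform orthogonal matrix $O$. Every such rotation satisfies Theorem 2.3(a), and both it and its null $P_0$ satisfy Assumption 2.5. Projecting $OX$ onto a fixed $F$ is equivalent to projecting $X$ onto the uniform subspace $O^\top F$.

Call a subspace *good* if the ratio (7) is at most $1+n^{-2}$. Take $c_w$ small.

- If $\sqrt d\ge d/\log n$, Theorem 2.3(b) shows that each subspace is good except with probability $e^{-c\sqrt d}$.
- Otherwise, for large $d$, Theorem 2.3(c) shows that $F$ is good whenever $\|\Pi_Fe_1\|^2\le1/(6\log n)$. By (3), this fails with probability at most $2^{m/2}e^{-d/(24\log n)}$.

In either case, a union bound shows that all $k$ subspaces are good with probability $1-o(1)$. By averaging, this also holds for some fixed $O$.

Condition on good subspaces. Each projected sample has likelihood ratio at most $e^{1/n}$ with respect to $P_0$. Thus each p-value satisfies $\mathbb P(p_\ell\le u)\le e^{1/n}u$. Using an independent coin, keep the whole vector of p-values with probability $e^{-1/n}$, and otherwise replace it by $(1,\dots,1)$. Every coordinate of the new vector is super-uniform, so the rule rejects it with probability at most $\alpha$. The original vector is therefore rejected with probability at most $e^{1/n}\alpha$. This proves (b). □

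### C.4 Proof of Proposition 3.1

We use Beurling's theorem [16, Chapter VII]. Let $\mu$ be a finite complex measure on $\mathbb R$ with

$$\int_0^\infty\frac{-\log|\mu|([t,\infty))}{1+t^2}\,dt=\infty.$$

If $\widehat\mu$ vanishes on a set of positive Lebesgue measure, then $\mu=0$. By Markov's inequality, the theorem applies whenever $\int e^{w(|x|)}\,d|\mu|<\infty$ and $I(w)=\infty$.

Suppose $\pi_0<1$. Then $\Delta$ vanishes on $\{(sr_x,tr_y):K(r_x,r_y)=0,\ s,t>0\}$, which has positive Lebesgue measure. Let $\nu_z=P_{X,Y|z}-P_{X|z}\otimes P_{Y|z}$. By Fubini's theorem, for almost every $z$, the function $\widehat\nu_z$ vanishes on a set of positive measure, and $\int e^{w(|x_j|)}\,d|\nu_z|<\infty$ for every coordinate $j$.

Apply Beurling's theorem in the first frequency coordinate, with the others fixed. It shows that $\widehat\nu_z$ vanishes on $\mathbb R\times E$ for some set $E$ of positive measure. Repeating this in each coordinate gives $\nu_z=0$. This holds for almost every $z$, which contradicts $H_1$. □

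### C.5 Proof of Theorem 3.2

We use two known results. Let $\gamma$ denote standard Gaussian measure.

*Hypercontractivity* [18]. Let $T_\varrho f(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}\,G)$. For $\theta>0$ and $0\le\varrho\le1$, we have $\|T_\varrho f\|_{L^{1+\theta}(\gamma)}\le\|f\|_{L^{1+\theta\varrho^2}(\gamma)}$.

*Spread lemma* [1, 11], in the form of [17, Theorem 1.2]. Let $\mathbf S$ be a random subset of a finite set, of size at most $\ell$, where $\ell\ge2$. Suppose that $b>1$ and $\mathbb P(S\subseteq\mathbf S)\le b^{-|S|}$ for every $S$. Keep each element of the ground set independently with a common probability at least $C_*(\log\ell)/b$, where $C_*$ is absolute. Then, with probability at least $0.9$, the kept set contains a member of the support of $\mathbf S$.

**Lemma C.6** (Hitting a set of small measure)**.** *Let $\mathcal N\subset\mathbb R^D$ be Borel with $\gamma(\mathcal N)\ge e^{-A}$, where $A\ge2$. For an absolute constant $C$, the span of $\lceil CA\log^2A\rceil$ independent standard Gaussian vectors meets $\mathcal N$ with probability at least $1/2$.*

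*Proof.* Put $\theta=1+\log A$ and $\ell=\lceil A\theta\rceil$. Define

$$\mathcal U=\Big\{(g_1,\dots,g_\ell):\ \ell^{-1/2}\sum_jg_j\in\mathcal N\Big\},\qquad\mu=\gamma^{\otimes\ell}(\cdot\mid\mathcal U).$$

**Marginal densities.** Let $f=\mathbf 1_{\mathcal N}/\gamma(\mathcal N)$. For $S\subseteq\{1,\dots,\ell\}$ of size $s\ge1$, the $S$-marginal of $\mu$ has density

$$f_S=T_{\sqrt{s/\ell}}\,f\Big(s^{-1/2}\sum_{j\in S}g_j\Big)$$

with respect to $\gamma^{\otimes s}$. Hypercontractivity gives $\|f_S\|_{1+\theta}\le e^{A\theta s/\ell}\le e^s$. Therefore

$$\mu(f_S>e^{4s})\le e^{s(1+\theta)-4s\theta}\le e^{-2s\theta}.$$

Since $\ell e^{-2\theta}\le2\theta e^{-\theta-1}\le2e^{-2}$, the sum over nonempty $S$ is at most $\exp(2e^{-2})-1<1/2$. Thus the event $\mathcal G$ that $f_S\le e^{4|S|}$ for all nonempty $S$ has $\mu(\mathcal G)\ge1/2$.

**Discretization.** Partition $\mathbb R^D$ into $L$ cells of equal Gaussian measure, using products of dyadic quantile intervals. Call a product of $\ell$ cells *full* if $\mathcal U$ occupies at least $0.9$ of its Gaussian measure. By martingale convergence, the union $\mathcal H$ of full products satisfies $\mu(\mathcal H)\to1$ as the partition is refined. Take $L$ large enough that $\mu(\mathcal G\cap\mathcal H)\ge1/4$.

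Draw $g$ from $\mu(\cdot\mid\mathcal G\cap\mathcal H)$, and put $\mathbf S=\{(j,\text{cell of }g_j):j\le\ell\}$. The probability that $s\ge1$ specified vectors lie in specified cells is at most $4(e^4/L)^s$. Hence $\mathbf S$ satisfies the spread condition with $b=L/(4e^4)$. Every member of its support describes a full product.

**Sampling.** Let $\lambda=8e^4C_*\log\ell$, and enlarge $L$ so that $L\ge\lambda$ and $b>1$. For each $j\le\ell$, take an independent $\mathrm{Poisson}(\lambda)$ number of consecutive vectors from one i.i.d. Gaussian sequence. The pairs $(j,\text{cell})$ are occupied independently, each with probability

$$1-e^{-\lambda/L}\ge\frac\lambda{2L}=\frac{C_*\log\ell}b.$$

With probability at least $0.9$, the occupied cells contain a full product. Select one using only the cell counts, and take the first vector in each of its cells. Given the counts, these vectors are independent Gaussians conditioned on their cells. They lie in $\mathcal U$ with probability at least $0.9$, and in that case their span meets $\mathcal N$.

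By Markov's inequality, more than $4\ell\lambda$ vectors are used with probability at most $1/4$. The span of the first $\lceil4\ell\lambda\rceil=O(A\log^2A)$ vectors therefore meets $\mathcal N$ with probability at least $0.81-0.25>1/2$. □

To prove Theorem 3.2, take $\mathcal N=\{\zeta:\zeta_x\neq0,\ \zeta_y\ne0,\ K(\zeta)>\varepsilon\}$. By Theorem 2.2, $\gamma(\mathcal N)=\pi_\varepsilon\ge e^{-A}$. Stack $R_x$ on $R_y$, and apply Lemma C.6 to $\lfloor m/m_0\rfloor$ disjoint groups of $m_0$ columns. The groups are independent, so all of them fail with probability at most $2^{-\lfloor m/m_0\rfloor}$. □
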